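# Sharp Step-Size Bounds for Gradient Tracking with Uncoordinated Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nedić, Olshevsky, Shi and Uribe showed that the ATC-DIGing algorithm converges geometrically when the agents' step-sizes are small and nearly equal. We determine, up to absolute constants, how large and how unequal they may be. For positive semidefinite weights with spectral gap $\gamma$, $L$-smooth objectives and relative step-size spread $\epsilon\in[0,1]$, the largest step-size that is safe for all condition numbers has order $\min\{1,\gamma/\epsilon^4\}/L$. If the local objectives have condition number $\kappa$ and $\epsilon\le 1/2$, the optimally tuned method needs $\Theta(\kappa+(\sqrt\kappa+\epsilon^4\kappa)/\gamma)$ iterations per digit of accuracy in the worst case. For general doubly stochastic weights, we remove from the original theorem both the restriction on heterogeneity and the dependence on the number of agents.

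## I. Introduction

In networked estimation, control and learning, agents often have to fit a common model while talking only to their neighbors. Such tasks take the form

$$\min_{x\in\mathbb R^p}\ f(x)=\frac1n\sum_{i=1}^n f^i(x),\tag{1}$$

where only agent $i$ knows $f^i$. Agreeing on a step-size is itself a coordination task, so it matters what is lost when each agent uses its own step-size $\alpha_i$.

The gradient tracking method Aug-DGM [2], which is the Adapt-Then-Combine (ATC) form of DIGing [3], was designed for this situation. Nedić, Olshevsky, Shi and Uribe [1] proved that it converges geometrically if, in the notation of Section II,

$$\alpha_{\max}<\min\left\{\frac{(1-\delta)(1-\delta-4\sqrt3\,\bar\kappa\epsilon)}{10L\delta\sqrt{n\bar\kappa}},\ \frac1{2\bar L}\right\},\qquad \epsilon=1-\frac{\alpha_{\min}}{\alpha_{\max}}.\tag{2}$$

This forces $\epsilon=O((1-\delta)/\bar\kappa)$. Later analyses of closely related methods [4]–[6] allow arbitrary heterogeneity, including zero step-sizes, provided that the largest step-size is sufficiently small. Time-varying and adaptive step-sizes are treated in [7], [8]. The explicit condition in [8], for instance, is $\alpha_{\max}L=O((1-\delta)^2/\kappa^2)$. These are sufficient conditions without matching lower bounds.

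Much more is known for a common step-size. With lazy weights, a step-size of order $1/L$ is safe and gives complexity $O(\kappa+\gamma^{-2})$ [9]. The separate role of negative eigenvalues appears in [10]. Tian, Chai and Xu [11] use the transfer function of the method to obtain its optimal worst-case rate in terms of $\delta$ and $\kappa$. Their decomposition into scalar modes is unavailable when the step-size matrix does not commute with the weights. NIDS [12] admits network-independent local step-sizes, but it is a different algorithm.

We first strengthen the theorem of [1] under its own assumptions. Our main result then gives, for symmetric weights, the sharp trade-off between step-size, heterogeneity and connectivity. It also determines the optimal complexity at every level of heterogeneity.

Section II states the results and Section III derives them from five lemmas, which are proved in the appendices. Section IV compares the results with earlier work, Section V gives a numerical check, and Section VI concludes.

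***Notation.*** The matrix $\mathbf x\in\mathbb R^{n\times p}$ has rows $(x^i)'$, and $\nabla\mathbf f(\mathbf x)$ has rows $\nabla f^i(x^i)'$. Let $J=\frac1n\mathbf 1\mathbf 1'$ and $\check x=(I-J)x$. On $\mathbb C^n$ we use $\langle u,x\rangle=\sum_i\bar u_ix_i$, with Euclidean and operator norm $\|\cdot\|$. A bar denotes conjugation, except in $\bar\alpha,\bar\mu,\bar L,\bar\kappa$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## II. Definitions, Algorithm and Main Result

**Assumption 1.** The weight matrix $W$ is nonnegative and doubly stochastic, and $\|W-J\|\le\delta<1$.

**Assumption 2 (Smoothness).** Each $\nabla f^i$ is $L^i$-Lipschitz, with $L^i>0$.

**Assumption 3 (Strong convexity).** Each $f^i$ is $\mu^i$-strongly convex, with $\mu^i\ge0$ and at least one $\mu^i>0$.

This is the setting of [1]. Write $L=\max_iL^i$ and $\hat\mu=\max_i\mu^i$. Let $\bar L,\bar\mu$ be the averages and $\bar\kappa=L/\bar\mu$. Let $x^*$ solve (1), and put $\mathbf x^*=\mathbf 1(x^*)'$. The sharp results use one more assumption.

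**Assumption 4 (Symmetry).** $W$ is symmetric, and its eigenvalues on $\mathbf 1^\perp$ lie in $[-1+\nu,\,1-\gamma]$, where $\gamma,\nu\in(0,1]$.

Positive semidefinite weights, such as lazy Metropolis weights, have $\nu=1$. Under Assumption 4 we may take $\delta=1-\min\{\gamma,\nu\}$.

ATC-DIGing starts from any $\mathbf x_0$, sets $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$, and iterates

$$\mathbf x_{k+1}=W(\mathbf x_k-D\mathbf y_k),\qquad \mathbf y_{k+1}=W\big(\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)\big).\tag{3}$$

Here $D=\operatorname{diag}(\alpha_i)$, where the $\alpha_i\ge0$ have average $\bar\alpha>0$ and spread $\epsilon=1-\alpha_{\min}/\alpha_{\max}$. We say that (3) *converges at rate $\lambda$* if $\sup_k\lambda^{-k}\|\mathbf x_k-\mathbf x^*\|_F<\infty$ for every $\mathbf x_0$.

**Theorem 1 (General weights).** *Let Assumptions 1–3 hold. If $\bar\alpha\le1/(2\bar L)$ and $10L\delta\alpha_{\max}<(1-\delta)^2$, then (3) converges at rate*

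$$\lambda=\max\left\{\delta+\sqrt{10L\delta\alpha_{\max}},\ 1-\frac{\bar\alpha\bar\mu}3\right\}.\tag{4}$$

For the lower bounds, fix $\gamma,\nu,\epsilon$ and $0<\mu\le L$, and put $\kappa=L/\mu$. Let $\mathcal P_\alpha$ be the class of all instances, with any $n$, $p$ and $\mathbf x_0$, in which:

- $W$ satisfies Assumptions 1 and 4;
- every $f^i$ is $\mu$-strongly convex and $L$-smooth;
- every $\alpha_i$ lies in $[(1-\epsilon)\alpha,\alpha]$.

**Theorem 2 (Sharp step-size range).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) Let Assumptions 1–4 hold and, with the convention $\gamma/0=\infty$, suppose that*

$$\alpha_{\max}L\le c\min\left\{\nu^2,\ \frac{\gamma}{\epsilon^4}\right\}.\tag{5}$$

*Then (3) converges at rate $1-\rho_*$, where*

$$\rho_*=c\min\left\{\bar\alpha\bar\mu,\ \frac{\gamma\bar\mu}{\hat\mu},\ \frac{\gamma^2}{\alpha_{\max}L}\right\}.\tag{6}$$

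*(b) Suppose that $\alpha L>8\nu^2$, or that $\alpha L\epsilon^4>C\gamma$ and $\kappa\epsilon^7\ge C$. Then $\mathcal P_\alpha$ contains a quadratic instance, with $n\le4$ and $p\le2$, whose iterates are unbounded.*

Let $\lambda(\alpha)$ be the supremum of $\limsup_k\|\mathbf x_k-\mathbf x^*\|_F^{1/k}$ over $\mathcal P_\alpha$. Then $T=(1-\inf_{\alpha>0}\lambda(\alpha))^{-1}$ measures the asymptotic number of iterations per digit under the best tuning.

**Theorem 3 (Optimal complexity).** *Let $0\le\epsilon<1$, $\kappa\ge2^7C$ and $\tilde\kappa=\kappa/(1-\epsilon)$. Then*

$$T\asymp\frac{\tilde\kappa}{\nu^2}+\frac{\sqrt{\tilde\kappa}+\epsilon^4\tilde\kappa}{\gamma}.\tag{7}$$

## III. A Multiplier Criterion for Linear Rates

As in [1], we bound the iterates in an exponentially weighted norm. We replace the cycle of small gains by a single inequality in the frequency domain.

Translate so that $x^*=0$. Put $F^i(x)=f^i(x)-f^i(0)-\nabla f^i(0)'x$, let $\mathbf g_k$ have rows $\nabla F^i(x_k^i)'$, and set $\Lambda=I-W$. Since $\sum_i\nabla f^i(0)=0$, the variable $\mathbf r_k=\mathbf y_k-W\mathbf g_k$ satisfies

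$$\mathbf x_{k+1}=W(\mathbf x_k-D\mathbf r_k-DW\mathbf g_k),\qquad \mathbf r_{k+1}=W(\mathbf r_k-\Lambda\mathbf g_k),\qquad\mathbf 1'\mathbf r_k=0.\tag{8}$$

The transfer function from $\mathbf g$ to $-\mathbf x$ is

$$G(z)=(z-1)(zI-W)^{-1}WDW(zI-W)^{-1}.\tag{9}$$

Call a function $m$ on the disc $|1-\zeta|<1$ *admissible* if
$$m(\zeta)=\sum_{j\ge1}h_j\big(1-(1-\zeta)^j\big),\qquad h_j\ge0,\quad\sum_jh_j<\infty .$$
Such a function has $\operatorname{Re}m\ge0$. Write $\boldsymbol\mu=(\mu^i)_i$ and $\|x\|_{\boldsymbol\mu}^2=\sum_i\mu^i|x_i|^2$. Given admissible $m_1,\dots,m_n$, define

$$\Phi_z(g,x)=\operatorname{Re}\sum_i\big(1+m_i(1-\bar z)\big)\bar g_ix_i-\sum_i\frac{|g_i|^2}{2L^i}-\frac12\|x\|_{\boldsymbol\mu}^2.\tag{10}$$

The pair $(\boldsymbol\mu,\rho)$ is *certified* if the $m_i$ can be chosen so that $\Phi_z(g,-G(z)g)<0$ for all $|z|=1-\rho$ and all nonzero $g\in\mathbb C^n$.

**Lemma 4 (Certificate ⇒ geometric rate).** *Let Assumptions 1–3 hold, and let $0<\rho<\min\{1-\delta,\bar\alpha\bar\mu\}$. If $(t\boldsymbol\mu,t\rho)$ is certified for every $t\in(0,1]$, then (3) converges at rate $1-\rho$.*

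This is a form of the Zames–Falb criterion [13], with exponential weights as in [15], [16] and a homotopy in the spirit of [14]. The new ingredient is the choice of the multipliers $m_i$.

For small step-sizes, $m_i=0$ suffices. Write $s=z-1$ and $R=(W-J)(zI-W+J)^{-1}$. Then $W(zI-W)^{-1}=J/s+R$, so

$$G=\frac{\bar\alpha}sJ+N,\qquad N=JDR+RDJ+sRDR,\qquad\|N\|\le\alpha_{\max}\big(2\|R\|+|s|\|R\|^2\big).\tag{11}$$

**Lemma 5.** *Let Assumptions 1–3 hold, with $\bar\alpha\bar L\le1/2$, $0<\rho\le\bar\alpha\bar\mu/3$ and $\rho<1-\delta$. If $L\|N(z)\|\le1/5$ on $|z|=1-\rho$, then $(\boldsymbol\mu,\rho)$ is certified.*

### A. Agent-Dependent Multipliers

Let Assumption 4 hold, let $|z|=1-\rho$ with $0<\rho\le\frac12\min\{\gamma,\nu\}$, and let $w$ be an eigenvalue of $W$ on $\mathbf 1^\perp$. If $w\ge0$ or $|s|\le1/2$, then $|z-w|\ge(1-w)/2$, and hence $|s|\le3|z-w|$. If $w<0$, then $|z-w|\ge\nu/2$. Therefore

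$$\|N\|\le\alpha_{\max}\Big(\frac{10}\gamma+\frac{12}{\nu^2}\Big),\qquad\|G\|\le\alpha_{\max}\max\Big\{\frac9{|s|},\frac8{\nu^2}\Big\},\tag{12}$$

$$\|s(sI+\Lambda)^{-1}\|\le3,\qquad\|\Lambda(sI+\Lambda)^{-1}\|\le2\qquad\text{if }|s|\le\tfrac12.\tag{13}$$

For $\nu=1$, Lemma 5 thus reaches step-sizes of order $\gamma/L$. To go further, we cancel the leading heterogeneity term in $\Phi_z$ with multipliers that solve a regularized Poisson equation on the graph. The following lemma shows that they are admissible.

**Lemma 6 (Perturbed cube root).** *Let $\psi$ be analytic on $\{\omega\ne0:|\arg\omega|<3\pi/4\}$ and real for $\omega>0$. If $|\psi(\omega)|\le\frac13|\omega|^{1/3}$ for $|\arg\omega|\le2\pi/3$, then $\omega^{1/3}+\psi(\omega)$ is admissible.*

**Lemma 7 (Main estimate).** *For a sufficiently small absolute constant $c$, Assumptions 1–4 and (5) imply that $(\boldsymbol\mu,\rho)$ is certified whenever $0<\rho\le\rho_*$.*

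### B. Slow and Divergent Instances

We have $\mathbf r_0=\Lambda\mathbf g_0+\nabla\mathbf f(0)$. Adding linear terms with zero sum to the $f^i$ changes neither $x^*$ nor the $F^i$. Hence *every real solution of (8) is a correctly initialized run of (3)*, for suitable linear terms.

Consider two agents with the same step-size $\alpha$ and $F^i(x)=Lx^2/2$, and let $W=J+w(I-J)$ with $|w|<1$. Their disagreement has characteristic polynomial

$$(z-w)^2+\alpha Lw^2(z-1).\tag{14}$$

To exploit heterogeneity we use four agents and $p=2$. Put
$$\ell=2^{-12}\epsilon^4L,\qquad w_1=\frac1{1+\ell},\qquad w_2=\frac1{1+8\ell/\epsilon}.$$
Let $P$ average within the pairs $\{1,2\}$ and $\{3,4\}$, and set

$$W=w_2I+(w_1-w_2)P+(1-w_1)J,\qquad D=\operatorname{diag}(1-\epsilon,1-\epsilon,1,1).\tag{15}$$

This $W$ is nonnegative and symmetric, with eigenvalues $1,w_1,w_2,w_2$. Agents 1 and 2 have constant Hessians $\mu I+H(\theta,\pm1)'(\theta,\pm1)$, one for each sign. Agents 3 and 4 have Hessian $\mu I$.

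**Lemma 8.** *There is an absolute $\epsilon_0\in(0,1)$ with the following property. If $0<\epsilon\le\epsilon_0$, $L\le2$ and $\mu\le\epsilon^7L$, then for some $H,\theta>0$ all the Hessians are at most $LI$ and (8) has a solution with $\mathbf x_k$ unbounded.*

### C. Proof of Main Result

*Proof of Theorem 1.* Let $\rho=1-\lambda$, and note that $\delta<\lambda<1$. For $\lambda\le|z|<1$ we have $\|R\|\le\delta/(\lambda-\delta)$ and $|s|\le2$. So (11) and (4) give
$$L\|N\|\le\frac{2L\alpha_{\max}\delta\lambda}{(\lambda-\delta)^2}\le\frac15 .$$
Lemma 5 certifies $(t\boldsymbol\mu,t\rho)$ for every $t\in(0,1]$, and Lemma 4 applies. ∎

*Proof of Theorem 2.* (a) We have $\rho_*\le c\gamma$ and $\rho_*\le c\bar\alpha\bar\mu\le c^2\nu^2$. Assumption 3 also holds with $t\boldsymbol\mu$ in place of $\boldsymbol\mu$, and the corresponding value of (6) is at least $t\rho_*$. Lemma 7 therefore certifies $(t\boldsymbol\mu,t\rho_*)$ for every $t\in(0,1]$, and Lemma 4 applies.

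(b) If $\alpha L>2$, take $W=J$, equal step-sizes, identical objectives $Lx^2/2$ and a nonzero consensual start. The method is then gradient descent, which diverges. So assume $\alpha L\le2$.

If $\alpha L>8\nu^2$, then $\nu<1/2$. With $w=\nu-1$, the value of (14) at $z=-1$ is at most $\nu^2-\alpha L/2<0$, so (14) has a root below $-1$.

In the remaining case, rescale the objectives so that $\alpha=1$, and apply Lemma 8 with spread $\epsilon_0\epsilon$. For $C=2^{13}\epsilon_0^{-7}$ its hypotheses hold. The matrix (15) is positive definite with spectral gap at least $\ell/2\ge\gamma$, so the instance belongs to $\mathcal P_\alpha$. ∎

*Proof of Theorem 3.* Choose $\alpha L=c\min\{\nu^2,\gamma/\epsilon^4,\gamma\sqrt{\tilde\kappa}\}$. For every instance in $\mathcal P_\alpha$, Theorem 2(a) gives
$$\frac1{\rho_*}\lesssim\frac{\tilde\kappa}{\alpha L}+\frac1\gamma+\frac{\alpha L}{\gamma^2},$$
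which proves the upper bound.

For the lower bound, fix any $\alpha$ with $\lambda(\alpha)<1$ and put $T_\alpha=1/(1-\lambda(\alpha))$. Identical objectives $\mu x^2/2$, step-sizes $(1-\epsilon)\alpha$ and a consensual start give $T_\alpha\ge\tilde\kappa/(\alpha L)$. We treat the three terms of (7) in turn.

- Theorem 2(b) gives $\alpha L\le8\nu^2$, so $T_\alpha\ge\tilde\kappa/(8\nu^2)$.
- If $\gamma\le1/2$, take $w=1-\gamma$ in (14). There is a root $z\in(w,1)$, and it satisfies $1-z\le4\gamma^2/(\alpha L)$. Thus $T_\alpha\ge\alpha L/(4\gamma^2)$. The geometric mean with $\tilde\kappa/(\alpha L)$ gives $T_\alpha\ge\sqrt{\tilde\kappa}/(2\gamma)$. If $\gamma>1/2$, this term is dominated by the first.
- If $\kappa\epsilon^7\ge C$, Theorem 2(b) gives $\alpha L\le C\gamma/\epsilon^4$, so $T_\alpha\ge\epsilon^4\tilde\kappa/(C\gamma)$. Otherwise $\epsilon<1/2$ and $\epsilon^4\tilde\kappa\le\sqrt{C\tilde\kappa}$, so this term is dominated by the second. ∎

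## IV. Discussion

Theorem 1 contains the main theorem of [1]. Condition (2) implies its hypotheses, and the rate given in [1] is at least
$$\max\Big\{\delta+\big(10L\delta\sqrt{n\bar\kappa}\,\alpha_{\max}\big)^{1/2},\ \sqrt{1-\alpha_{\max}\bar\mu/3}\Big\}.$$
Under (2) we have $\bar\alpha\ge0.85\,\alpha_{\max}$ and $u:=\alpha_{\max}\bar\mu/3\le1/6$. Since $1-0.85u<\sqrt{1-u}$ in this range, the rate (4) is never worse.

For $\nu=1$, Theorems 2 and 3 have three consequences.

1. With arbitrary heterogeneity, including agents that never take a step, $\alpha_{\max}=c\gamma/L$ is safe and this order is optimal. It gives complexity $O((\alpha_{\max}/\bar\alpha)\,\bar\kappa/\gamma)$. The explicit step-size bounds of [1] and [8] are quadratic in $\gamma$ and shrink with the condition number.
2. Step-sizes of the centralized order $1/L$ are safe for all condition numbers precisely when $\epsilon=O(\gamma^{1/4})$. So the network-independent step-size of [9] does not survive any fixed amount of heterogeneity.
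3. For $\epsilon\le1/2$, heterogeneity costs only a constant factor in complexity precisely when $\epsilon=O(\max\{\gamma^{1/4},\kappa^{-1/8}\})$. Condition (2) needs $\epsilon=O(\gamma/\kappa)$ even for convergence.

The constants $c$ and $C$ are not optimized, so Theorem 2 is a scaling law rather than a tuning rule. As in [1], the factor in front of $\lambda^k$ depends on the instance. We do not claim that the middle term of (6) is optimal when $\hat\mu\gg\bar\mu$.

## V. Numerical Test

Appendix E shows that the curvature $H$ in the four-agent example satisfies $\epsilon^4H/\ell\to1024$ as $\epsilon\to0$. As a check on this expansion, we evaluated the formulas (28) and (29) at the frequency used there, with $\mu=0$ and in the limit $\ell\to0$. No proof depends on these values.

| $\epsilon$ | $-\pi/2-\arg A_+$ | $\pi/2-\arg A_-$ | $\epsilon^4H/\ell$ |
|---|---|---|---|
| $0.04$ | $2.102\cdot10^{-3}$ | $1.000\cdot10^{-3}$ | $968$ |
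| $0.01$ | $2.531\cdot10^{-4}$ | $1.250\cdot10^{-4}$ | $1009$ |

## VI. Conclusions and Future Work

For symmetric weights, step-size heterogeneity limits ATC-DIGing through the quantity $\epsilon^4\alpha_{\max}L/\gamma$. This determines the safe step-size range and, for uniformly strongly convex local objectives, the optimal complexity, both up to absolute constants. The exact constants, the optimal dependence on $\hat\mu/\bar\mu$, and the extension to time-varying graphs are not settled here.

## Appendix A. Proof of Lemma 4

Let $\lambda=1-\rho$ and $M=\operatorname{diag}(\mu^i)$.

**1) Linear feedback.** Let $A_t$ be the state matrix of (8) with $g=tMx$, acting on $\mathbb C^n\times\mathbf 1^\perp$. The matrix $A_0$ has the simple eigenvalue $1$, and its other eigenvalues have modulus at most $\delta$. The right and left eigenvectors for $1$ are $(\mathbf 1,0)$ and $(\mathbf 1,l)$, where $l'\Lambda r=-\mathbf 1'Dr$ for all $r\perp\mathbf 1$. The derivative of this eigenvalue at $t=0$ is therefore
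$$\tfrac1n\big(-\mathbf 1'DWM\mathbf 1-l'\Lambda(W-J)M\mathbf 1\big)=-\tfrac1n\mathbf 1'DJM\mathbf 1=-\bar\alpha\bar\mu<-\rho .$$
So the spectral radius of $A_t$ is below $1-t\rho$ for small $t>0$.

Suppose that $A_t$ has an eigenvalue $z$ with $|z|=1-t\rho$, for some $t\in(0,1]$. Its eigenvector satisfies $x=-G(z)g$ with $g=tMx$. Here $g\ne0$, since $z$ is not an eigenvalue of $A_0$. The form (10) for $t\boldsymbol\mu$ then equals
$$\sum_it\mu^i\Big(\frac12-\frac{t\mu^i}{2L^i}+\operatorname{Re}m_i\Big)|x_i|^2\ge0,$$
which contradicts the certificate. By continuity in $t$, the spectral radius of $A_1$ is less than $\lambda$.

**2) Nonlinear feedback.** Fix $K\ge0$. Run (8) with $g_k^i=\nabla F_k^i(x_k^i)$, where $F_k^i=F^i$ for $k\le K$ and $F_k^i=\frac{\mu^i}2\|\cdot\|^2$ for $k>K$. This trajectory agrees with the true one up to time $K$. By Step 1 it is $O(\lambda_1^k)$ for some $\lambda_1<\lambda$, so all sums below converge.

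Cocoercivity and strong convexity give
$$\langle g_k^i,x_k^i\rangle\ge\frac{\|g_k^i\|^2}{2L^i}+\frac{\mu^i}2\|x_k^i\|^2 .$$
Put $\phi_k^i=F_k^i(x_k^i)$, with $x_k^i=0$ and $\phi_k^i=0$ for $k<0$. The functions $F_k^i$ are convex, vanish at $0$, and are nonincreasing in $k$. Hence, for $j\ge1$,
$$\langle g_k^i,x_k^i-\lambda^{2j}x_{k-j}^i\rangle\ge\phi_k^i-F_k^i(\lambda^{2j}x_{k-j}^i)\ge\phi_k^i-\lambda^{2j}\phi_{k-j}^i .$$
The right side sums to zero against the weights $\lambda^{-2k}$.

Let $\hat{\mathbf x}(z)=\sum_k\mathbf x_kz^{-k}$, and similarly for $\hat{\mathbf g}$. On $|z|=\lambda$, the transform of $(\lambda^{2j}\mathbf x_{k-j})_k$ is $\bar z^j\hat{\mathbf x}$. Add the inequalities above, weighting the $j$-th by the coefficient $h_j$ of $m_i$. Parseval's identity gives
$$\int_{|z|=\lambda}\Phi_z(\hat{\mathbf g},\hat{\mathbf x})\,|dz|\ge0,$$
where $\Phi_z$ is summed over the $p$ columns.

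Now $\hat{\mathbf x}=-G\hat{\mathbf g}+\mathbf e$, where $\mathbf e(z)$ is bounded on the circle and does not depend on $K$. By compactness, $\Phi_z(g,-Gg)\le-2c_1\|g\|^2$ for some $c_1>0$. Since $\Phi_z$ is a quadratic form with bounded coefficients,
$$\Phi_z(\hat{\mathbf g},\hat{\mathbf x})\le-c_1\|\hat{\mathbf g}\|_F^2+c_2\|\mathbf e\|_F^2$$
for some $c_2$ independent of $K$. Thus $\hat{\mathbf g}$, and then $\hat{\mathbf x}$, are bounded in $L^2$ uniformly in $K$. Therefore $\sum_{k\le K}\lambda^{-2k}\|\mathbf x_k\|_F^2$ is bounded uniformly in $K$. ∎

## Appendix B. Proof of Lemma 5

Take $m_i=0$. From $|1+s|=1-\rho$ we get

$$0<d:=-\operatorname{Re}s\le\tfrac12|s|^2+\rho.\tag{16}$$

Let $q=-\bar\alpha Jg/s$, so that $x=-Gg=q-Ng$. Then
$$\operatorname{Re}\langle g,x\rangle\le\frac{\bar\alpha}2\|Jg\|^2+\frac\rho{\bar\alpha}\|q\|^2+\|N\|\|g\|^2 .$$
Because $q$ is a multiple of $\mathbf 1$,
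$$\frac\rho{\bar\alpha}\|q\|^2\le\frac13\|x+Ng\|_{\boldsymbol\mu}^2\le\frac12\|x\|_{\boldsymbol\mu}^2+L\|N\|^2\|g\|^2 .$$
With $S=\sum_i|g_i|^2/L^i$ we have $\|g\|^2\le LS$ and, by Cauchy–Schwarz, $\|Jg\|^2\le\bar LS$. Hence $\Phi_z\le(\frac14+\frac1{25}+\frac15-\frac12)S<0$. ∎

## Appendix C. Proof of Lemma 6

We use the contour method of singularity analysis [17]. For $j\ge1$, let $I_j=\int_0^\infty t^{1/3}(1+t)^{-j-1}dt$. Collapsing Cauchy's contour onto the cut $[1,\infty)$ shows that the coefficient of $\xi^j$ in $(1-\xi)^{1/3}$ is $-\frac{\sqrt3}{2\pi}I_j$.

For $\psi(1-\xi)$, move the contour to the rays $\xi=1-te^{\pm2\pi\mathrm i/3}$, $t>0$, on which $|\xi|\ge1+t/2$. The arcs near $1$ and near $\infty$ contribute nothing in the limit. The coefficient of $\xi^j$ is real, and its modulus is at most
$$\frac1{3\pi}\int_0^\infty t^{1/3}(1+t/2)^{-j-1}dt=\frac{2^{4/3}}{3\pi}I_j<\frac{\sqrt3}{2\pi}I_j .$$
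Thus $(1-\xi)^{1/3}+\psi(1-\xi)=h_0-\sum_{j\ge1}h_j\xi^j$ with $h_j>0$ for $j\geq1$. Letting $\xi\uparrow1$ gives $h_0=\sum_{j\ge1}h_j$. ∎

## Appendix D. Proof of Lemma 7

If $\alpha_{\max}L\le\gamma/100$, then (12) gives $L\|N\|\le\frac1{10}+12c$, and Lemma 5 applies. Assume from now on that $\alpha_{\max}L>\gamma/100$. Then $\epsilon^4\le100c$, so $\epsilon\le1/2$.

Replacing $(D,f^i,g)$ by $(D/\bar\alpha,\bar\alpha f^i,\bar\alpha g)$ multiplies $\Phi_z$ by $\bar\alpha$, so we may assume $\bar\alpha=1$. Set
$$\Delta=I-D,\qquad\sigma=W\Delta\mathbf 1,\qquad\tau=(c\gamma/L)^{1/4}.$$
Then $\frac12I\preceq D\preceq2I$, $\ L\le c\nu^2$ and $\epsilon\le\tau\le(200c)^{1/4}$. Moreover $\|\Delta\|\le2\tau$, $\ \|\sigma\|_\infty\le2\tau$ and $\mathbf 1'\sigma=0$.

We will choose an absolute constant $a\le10^{-3}$ first and $c\le a$ afterwards. In this appendix, $C_a$ denotes constants depending only on $a$, and $O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes a quantity of modulus at most $C_ac^{1/4}$. In particular, $L$ and $\tau$ are $o(1)$. We write
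$$\mathcal E(q)=\langle q,\Lambda q\rangle=\tfrac12\sum_{i,j}W_{ij}|q_i-q_j|^2 .$$

**1) The multipliers.** Using principal branches, define

$$\omega=\frac{\zeta}{1+a\zeta/L},\quad\eta=aL^{-1/3}\omega^{-2/3},\quad\beta=\frac\tau{a\eta},\quad v=(\beta I+\Lambda)^{-1}\sigma,\quad m_i=\omega(\eta+2v_i).\tag{17}$$

First regard $\omega$ as the independent variable. For $|\arg\omega|<3\pi/4$ we have $\operatorname{Re}\beta>0$, so $v$ is analytic. The Neumann series for $((1+\beta)I-W)^{-1}$ gives $\|v\|_\infty\le\|\sigma\|_\infty/\operatorname{Re}\beta$.

If $|\arg\omega|\le2\pi/3$, then $\operatorname{Re}\beta\ge|\beta|\cos(4\pi/9)\ge|\beta|/6$. Since $\Lambda v=\sigma-\beta v$, we obtain

$$\|\beta v\|_\infty\le12\tau,\qquad\|v\|_\infty\le12a|\eta|,\qquad\|\Lambda v\|_\infty\le14\tau.\tag{18}$$

Thus $m_i=aL^{-1/3}(\omega^{1/3}+\psi_i(\omega))$ with $|\psi_i|\le24a|\omega|^{1/3}$. By Lemma 6, $m_i$ is admissible as a function of $\omega$.

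With $\xi=1-\zeta$ and $\ell_0=L/a\le1$, we have
$$1-\omega=1-\ell_0+\frac{\ell_0^2}{1+\ell_0-\xi}.$$
This is a power series in $\xi$ with nonnegative coefficients summing to one, and so are its powers. Hence $m_i$ is also admissible as a function of $\zeta$.

Now fix $|z|=1-\rho$ and $g\ne0$. Let $x=-G(z)g$ and $\zeta=1-\bar z=-\bar s$. Since $\operatorname{Re}\zeta>0$ and $1/\omega=1/\zeta+a/L$, we have $\operatorname{Re}\omega>0$ and $|\omega|\le L/a$. Therefore $|\omega\eta|\le a^{2/3}$ and $|m_i|\le1$.

**2) The range $|s|\ge100L$.** Here (12) gives $L\|G\|\le1/5$. So $\Phi_z\le2\|g\|\|x\|-\|g\|^2/(2L)<0$.

**3) Basic estimates for $|s|<100L$.** Put $\chi=\omega/\zeta$ and $h=|\eta|$. Then $|\chi|\le1$, $\ |\chi-1|\le a|s|/L\le1/10$ and $|\arg\eta|\le\pi/3$. It follows that

$$\operatorname{Re}(\chi\eta)\ge h/3,\qquad h|s|\le1,\qquad a^3\le h^3L|s|^2\le2a^3.\tag{19}$$

Let $B=WDW$ and $u=s(sI+\Lambda)^{-1}g$. Then, for every $q\in\mathbb C^n$,

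$$(sI+\Lambda)x=-Bu,\qquad\zeta\langle g,q\rangle=-\langle u,(\bar sI+\Lambda)q\rangle.\tag{20}$$

Since $B=W^2-W\Delta W$, the first identity can be rewritten as

$$u=-(sI+\Lambda)x+\Lambda(I+W)u+W\Delta Wu.\tag{21}$$

Scale $g$ so that

$$\mathcal E(x)+h\|u\|^2+\|g\|^2/L+\|x\|_{\boldsymbol\mu}^2=1.\tag{22}$$

Then $\|u\|\le h^{-1/2}$ and $\|\check x\|\le\gamma^{-1/2}$. From (13),
$$\|u\|\le3\sqrt L,\qquad\|\Lambda u\|\le2|s|\sqrt L,\qquad|s|\|x\|+\|\Lambda x\|\lesssim\|u\|.$$
Combining these with (19) and $\mathcal E(u)\le\|u\|\|\Lambda u\|$ gives

$$\|x\|\le C_ah\sqrt L,\qquad h^2\mathcal E(u)\lesssim a^{3/2},\qquad h\,\mathcal E(u)\le6L.\tag{23}$$

The fourth power of the spread enters through the next estimate. If $\|q\|\le C_a\min\{\|x\|,\gamma^{-1/2}\}$, then bounding the minimum by the geometric mean gives

$$\tau\|u\|\|q\|\le C_a\tau h^{-1/2}(h\sqrt L)^{1/2}\gamma^{-1/4}=C_a\tau(L/\gamma)^{1/4}=o(1).\tag{24}$$

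In particular, this holds for $q=\check x$.

Next, $\|\check u\|\le\|\Lambda u\|/\gamma\le2|s|\sqrt L/\gamma$. Applying $J$ to the first identity in (20) and using $JBJ=J$ gives $Ju=-sJx-JB\check u$. Hence $\|u\|/|s|\le\|Jx\|+6\sqrt L/\gamma$. Also,
$$\bar\mu\|Jx\|^2=\|x-\check x\|_{\boldsymbol\mu}^2\le2+2\hat\mu/\gamma .$$
With $d$ as in (16), the bound $\rho\le\rho_*$ now yields

$$d\|x\|^2\lesssim\frac{d\|u\|^2}{|s|^2}\lesssim L+\rho\Big(\frac1{\bar\mu}+\frac{\hat\mu}{\gamma\bar\mu}+\frac L{\gamma^2}\Big)\lesssim c.\tag{25}$$

**4) The first sum in (10).** With $V=\operatorname{diag}(v)$, this sum is the real part of
$$\langle g,x\rangle+\chi\eta\,\zeta\langle g,x\rangle+2\chi\,\zeta\langle g,Vx\rangle .$$
Write $x=x_{\rm av}\mathbf 1+\check x$. We estimate the three terms separately.

*(i)* By (20) and $\bar s-s=2\bar s+2d$,
$$\langle g,x\rangle=2\langle u,x\rangle+\frac{2d}{\bar s}\langle u,x\rangle-\frac1{\bar s}\langle u,Bu\rangle .$$
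Since $\operatorname{Re}(-1/\bar s)=d/|s|^2$, (25) shows that the last two terms have real part $o(1)$. By (21),
$$\operatorname{Re}\langle u,x\rangle=d\|x\|^2-\mathcal E(x)+\operatorname{Re}\langle(I+W)u,\Lambda x\rangle+\operatorname{Re}\langle u,x_{\rm av}\sigma+W\Delta W\check x\rangle .$$
The third term is $O(\|u\|^2)=o(1)$. Using (24) and (25), we get

$$\operatorname{Re}\langle g,x\rangle=-2\mathcal E(x)+2\operatorname{Re}\langle u,x_{\rm av}\sigma\rangle+o(1).\tag{26}$$

*(ii)* By (20) and $-\bar s=s+2d$,
$$\zeta\langle g,x\rangle=-\langle u,Bu\rangle-2\langle u,\Lambda x\rangle+2d\langle u,x\rangle .$$
We have $\langle u,Bu\rangle\ge\frac12\|Wu\|^2\ge\frac12\|u\|^2-\mathcal E(u)$. By (23), $h|\langle u,\Lambda x\rangle|\le h\sqrt{\mathcal E(u)\mathcal E(x)}\lesssim a^{3/4}$. By (19) and (25), $hd\|u\|\|x\|\lesssim h|s|\,d\|u\|^2/|s|^2=o(1)$. Since $\operatorname{Re}(\chi\eta)\ge h/3$ and $h\mathcal E(u)=o(1)$,
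$$\operatorname{Re}\big(\chi\eta\,\zeta\langle g,x\rangle\big)\le-\tfrac16h\|u\|^2+O(a^{3/4})+o(1).$$

*(iii)* The product rule on the graph is
$$\Lambda Vx=V\Lambda x+\operatorname{diag}(\Lambda v)x-\Gamma,\qquad\Gamma_i=\sum_jW_{ij}(v_i-v_j)(x_i-x_j).$$
So (20) gives
$$\zeta\langle g,Vx\rangle=-\langle u,x_{\rm av}\Lambda v\rangle-\langle u,V(\bar sI+\Lambda)x\rangle-\langle u,\operatorname{diag}(\Lambda v)\check x\rangle+\langle u,\Gamma\rangle .$$
By (18), the second term is $O(ah\|u\|^2)=O(a)$. The third is $o(1)$ by (18) and (24). By Cauchy–Schwarz, the fourth has modulus at most $\sqrt{2S\,\mathcal E(x)}$, where
$$S=\sum_{i,j}W_{ij}|v_i-v_j|^2|u_i|^2 .$$

We bound $S$ by the classical Caccioppoli argument. Start from the identity
$$\sum_jW_{ij}|v_i-v_j|^2=2\operatorname{Re}\big(\bar v_i(\Lambda v)_i\big)-\sum_jW_{ij}\big(|v_i|^2-|v_j|^2\big).$$
Multiply by $|u_i|^2$, sum over $i$, and use the symmetry of $W$:
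$$\begin{aligned}S&\le2\|v\|_\infty\|\Lambda v\|_\infty\|u\|^2+\tfrac12\sum_{i,j}W_{ij}\,\big||v_i|^2-|v_j|^2\big|\,\big||u_i|^2-|u_j|^2\big|\\&\le2\|v\|_\infty\|\Lambda v\|_\infty\|u\|^2+2\|v\|_\infty\sqrt{2S\,\mathcal E(u)}.\end{aligned}$$
The last term is at most $S/2+4\|v\|_\infty^2\mathcal E(u)$. By (18) and (23), $S\lesssim a\tau h\|u\|^2+a^2h^2\mathcal E(u)\lesssim a$.

Finally,
$$|\chi-1|\,|\langle u,x_{\rm av}\Lambda v\rangle|\lesssim\frac{a|s|}L\,\tau\|u\|\|x\|\lesssim\frac{a\tau\|u\|^2}L=o(1).$$
Altogether,

$$2\chi\,\zeta\langle g,Vx\rangle=-2\langle u,x_{\rm av}\Lambda v\rangle+O(\sqrt a)+o(1).\tag{27}$$

**5) The remainder.** The terms containing $x_{\rm av}$ in (26) and (27) combine to $2\operatorname{Re}\langle u,b\rangle$, where
$$b=x_{\rm av}(\sigma-\Lambda v)=x_{\rm av}\beta v,\qquad\mathbf 1'b=0 .$$
By (18), (23) and $|\beta|=\tau/(ah)$,
$$\|b\|\le12\tau\|x\|,\qquad\|\Lambda b\|\le14\tau|\beta|\|x\|\le C_a\tau^2\sqrt L=C_a\sqrt{c\gamma}.$$
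The spectral gap then gives $\mathcal E(b)\le\|\Lambda b\|^2/\gamma\le C_ac$ and $\|b\|\le\|\Lambda b\|/\gamma\le C_a\gamma^{-1/2}$. Using (21) once more,
$$|\langle u,b\rangle|\le|s|\|\check x\|\|b\|+\sqrt{\mathcal E(x)\mathcal E(b)}+2\|u\|\|\Lambda b\|+2\tau\|u\|\|b\| .$$
The first term is $O(\tau\|u\|\|\check x\|)$. So the first and last terms are $o(1)$ by (24), applied with $q=\check x$ and $q=b$. The middle two are $o(1)$ by the bounds just obtained.

Collecting the estimates and using $L^i\le L$ and (22),
$$\Phi_z(g,x)\le-2\mathcal E(x)-\frac h6\|u\|^2-\frac{\|g\|^2}{2L}-\frac12\|x\|_{\boldsymbol\mu}^2+O(\sqrt a)+o(1)\le-\frac16+O(\sqrt a)+C_ac^{1/4}.$$
This is negative once $a$, and then $c$, are chosen small enough. ∎

## Appendix E. Proof of Lemma 8

Let $e_\pm=(1,\pm1,0,0)'/\sqrt2$, $\ G_\mu=(I+\mu G)^{-1}G$ and $A_\pm(z)=e_\pm'G_\mu(z)e_\pm$. Suppose that for some $|z|>1$,

$$1/H+\theta^2A_+(z)+A_-(z)=0.\tag{28}$$

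Put $X=-G_\mu[\theta e_+,\,e_-]\in\mathbb C^{4\times2}$. Since $G_\mu$ commutes with the exchange of agents 1 and 2, the first two rows of $X$ are $-(\theta A_+,\pm A_-)/\sqrt2$. By (28), applying the local Hessians to the rows of $X$ gives $\mathbf g=\mu X+[\theta e_+,e_-]$. Thus $X=-G(z)\mathbf g$ and $X\ne0$.

Consequently (8) has a complex solution with $\mathbf x_k=z^kX$ and $\mathbf r_k=-z^k(zI-W)^{-1}W\Lambda\mathbf g$. Its real or imaginary part is unbounded. It remains to solve (28).

Let $t=(1-1/z)/\ell$ and $q=t/(1+t)$. On an eigenvector of $W$ with eigenvalue $1/(1+l)$, the matrix $W(zI-W)^{-1}$ acts as $1/(z(\ell t+l))$. Hence (9) and (15) give

$$e_+'Ge_+=\frac{(2-\epsilon)(1+q^2)-2\epsilon q}{4z\ell t},\qquad Ge_-=\frac{(1-\epsilon)\epsilon^2t}{64z\ell(1+\epsilon t/8)^2}\,e_-.\tag{29}$$

First take $z=e^{\mathrm i\ell\varphi}$ with $\varphi=\sqrt\epsilon/2$. All estimates below are for $\epsilon\to0$, uniformly in the allowed $L$ and $\mu$. Since $\ell=O(\epsilon^4)$, we have $z=1+O(\epsilon^4)$ and $t=\mathrm i\varphi(1+O(\epsilon^4))$. Therefore
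$$q=\mathrm i\varphi+\varphi^2+O(\varphi^3),\qquad q^2=-\varphi^2+2\mathrm i\varphi^3+O(\varphi^4).$$
Because $4\varphi^3=\epsilon\varphi$, the first numerator in (29) equals $(2-\epsilon)(1-\varphi^2)-\mathrm i\epsilon\varphi+O(\epsilon^2)$.

On the unit circle $\operatorname{Re}t\ge0$, so $\|G\|\le1/(\ell|t|)\lesssim|e_+'Ge_+|$. Also $\mu\le2^{12}\epsilon^3\ell$, so $\mu\|G\|=O(\epsilon^{5/2})$. Passing from $G$ to $G_\mu$ therefore changes both quantities in (29) by a factor $1+O(\epsilon^{5/2})$. We obtain
$$|A_+|\sim\frac1{2\ell\varphi},\qquad\arg A_+=-\frac\pi2-\frac{\epsilon\varphi}2+O(\epsilon^2),$$
$$|A_-|\sim\frac{\epsilon^2\varphi}{64\ell},\qquad\arg A_-=\frac\pi2-\frac{\epsilon\varphi}4+O(\epsilon^2).$$

The imaginary and real parts of (28) are solved by
$$\theta^2=-\frac{\operatorname{Im}A_-}{\operatorname{Im}A_+}\sim\frac{\epsilon^3}{128},\qquad\frac1H=\operatorname{Im}A_-\,\big(\cot\arg A_+-\cot\arg A_-\big)\sim\frac{\epsilon^4}{1024\,\ell}=\frac4L .$$
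For $\epsilon\le\epsilon_0$, these values satisfy $\theta^2>0$, $H>0$ and $\mu+H(1+\theta^2)<L$. They depend continuously on $z$, so the three strict inequalities persist when $z$ is moved slightly outside the unit circle. This solves (28) with $|z|>1$. ∎
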